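# The price of strong confidence intervals for linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong confidence intervals must cover the parameter at all times simultaneously, and weak ones only at each fixed time. I show that strong intervals can fail to exist where weak ones do. The model consists of all stationary linear processes whose i.i.d. innovations obey a known bound on the kurtosis, and the intervals must shrink to the true value for every process in the model. If the mean is known, one trajectory gives weak intervals for the first-order autoregression coefficient, whereas two independent trajectories are necessary and sufficient for strong ones. If the mean is unknown, the numbers are two and three, both for this coefficient and for the mean. I also determine which smooth functions of finitely many autocovariances have strong intervals from one trajectory with known mean. For the mean of a Gaussian process with a known variance bound, I quantify the price of being strong for any number of trajectories from two up.

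## 1 Introduction

Confidence sequences (see, e.g., [8]; the notion is due to Darling and Robbins [2]) are confidence intervals that remain valid under continuous monitoring. Vovk [19] constructs them for Gaussian first-order autoregression, calls them *strong*, and singles out a logarithmic term in their width as the price of being strong. For the mean of independent Gaussian observations the price can be lowered to an iterated logarithm, and no further [3, 8]. This note asks what the price becomes in the general linear model

$$y_t=m+\sum_{n=-\infty}^{\infty}\psi_{t-n}\xi_n,\qquad t=1,2,\ldots \tag{1}$$

The coefficients are unknown and subject only to $0<\sum\psi_n^2<\infty$. The innovations $\xi_n$ are i.i.d., with an unknown distribution satisfying $\mathbb E\xi_n=0$, $\mathbb E\xi_n^2=1$ and $\mathbb E\xi_n^4\le K$, where $K\ge3$ is known. (Some restriction on the tails is needed even for the mean of i.i.d. observations [1].) The mean $m$ is either unknown or known, and in the latter case I take $m=0$.

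The model contains all stationary Gaussian processes with a nonzero spectral density. Its members are ergodic, and their autocovariances $\gamma_h$ tend to zero. The autoregression coefficient is defined as the coefficient $\alpha=\gamma_1/\gamma_0$ of the best linear predictor of $y_t$ from $y_{t-1}$.

We observe $r\ge1$ independent trajectories of the same process. From the first $T$ observations of each we compute an interval $[l_T,u_T]$, possibly unbounded, for a parameter $\theta$. Following [19], these are *strong $(1-\delta)$-confidence intervals* if, for every process in the model,

$$\mathbb P\{\theta\in[l_T,u_T]\text{ for all }T\}\ge1-\delta. \tag{2}$$

They are *weak* if the inequality holds for each $T$ separately. They are *consistent* if $l_T\to\theta$ and $u_T\to\theta$ almost surely for every process in the model. The same terms apply to upper bounds $u_T$ alone.

For i.i.d. observations, consistent weak intervals always yield consistent strong ones. At time $n^2$, split the data into $n$ equal blocks and take the medians of the endpoints of the $n$ weak $3/4$-intervals. The error probabilities decay exponentially, so their sum is small if we start late enough.

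In model (1) the implication fails. Define the number of *degrees of freedom* to be $\nu=r$ if the mean is known and $\nu=r-1$ if it is not.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $\theta$ be $\alpha$ or the unknown mean. Consistent weak $(1-\delta)$-confidence intervals for $\theta$ exist if and only if $\nu\ge1$. Consistent strong ones exist if and only if $\nu\ge2$.*

The statement about weak intervals is a benchmark, and I claim no novelty for it.

Both existence statements will be proved for every *smooth parameter* $\theta=F(\gamma_0,\ldots,\gamma_p)$. Here $F$ is continuously differentiable on the open convex cone of vectors whose Toeplitz matrix is positive definite. Put

$$D_+F=\sum_{h=0}^p\frac{\partial F}{\partial\gamma_h},\qquad D_-F=\sum_{h=0}^p(-1)^h\frac{\partial F}{\partial\gamma_h}.$$

For $\theta=\alpha$ we have $D_+F=(1-\alpha)/\gamma_0>0$. With one degree of freedom, even goals much more modest than (2) are out of reach.

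**Theorem 2.** *Let $\nu=1$.*

*(a) Suppose that $D_+F>0$ at some point, or that the mean is known and $D_-F>0$ at some point. For every countable family of sequences of statistics $(u_T)$ there is a Gaussian process in the model under which, almost surely, each sequence satisfies*
$$\liminf_T u_T>\theta\quad\text{or}\quad u_T<\theta\text{ for infinitely many }T.$$

*(b) Suppose that the mean is unknown. For every countable family of sequences of intervals there is a Gaussian process in the model under which, almost surely, each sequence has $\liminf_T(u_T-l_T)>0$ or misses $m$ infinitely often.*

*(c) Suppose that the mean is known. Let a stopping time $\tau$ satisfy $\mathbb P\{\tau<\infty\}\le\delta$ for all Gaussian processes in the model with $\alpha\ge0.4$. Then $\mathbb P\{\tau<\infty\}\le23\delta$ for some Gaussian process in the model with $\alpha\le1/3$.*

The derivatives $D_+$ and $D_-$ correspond to the two real unit roots, $1$ and $-1$. There is no other obstruction.

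**Theorem 3.** *Let the mean be known, $r=1$ and $\delta\in(0,1)$. A smooth parameter has consistent strong $(1-\delta)$ upper bounds if and only if $D_+F\le0$ and $D_-F\le0$ everywhere. It has consistent strong $(1-\delta)$-confidence intervals if and only if $F$ depends only on the differences $\gamma_h-\gamma_{h+2}$.*

For example, $\gamma_0-\gamma_2$ has consistent strong bounds on both sides, $\gamma_0$ has only lower ones, and $\alpha$ has neither.

The last theorem measures how small the standard error has to be before an interval for the mean can be short.

**Theorem 4.** *Restrict the model to Gaussian processes with unknown mean and $\gamma_0\le1$, and fix $\nu\ge1$. Call $\varepsilon\ge0$ attainable if there are $(1-\delta)$-confidence intervals for $m$ with the following property: whenever $T$ is a power of $2$ and $(y_1+\cdots+y_T)/T$ has standard deviation at most $\varepsilon$, we have $\mathbb P\{u_T-l_T\le1\}\ge1/2$. As $\delta\to0$, the supremum of the attainable $\varepsilon$ is $\delta^{1/\nu+o(1)}$ for weak intervals. For strong intervals it is*

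$$\begin{cases}0\ \text{ for all small }\delta&\text{if }\nu=1,\\ \exp(-\delta^{-1+o(1)})&\text{if }\nu=2,\\ \delta^{1/(\nu-2)+o(1)}&\text{if }\nu\ge3.\end{cases}$$

All four theorems have the same source. A slowly varying component of a process looks like a random constant, and we can rule it out only by seeing that this constant is small. As the sample grows, more components average out, and the constants that remain trace a $\nu$-dimensional Brownian motion backwards in time. A weak interval is misled if this path is near the origin at a given moment. A strong interval is misled if the path ever comes near the origin prematurely. Brownian motion returns to the origin in one dimension, narrowly misses it in two, and is transient in three or more.

## 2 Derivation of the intervals

Let $\nu\ge1$. If $m$ is unknown, replace the trajectories by $\nu$ orthonormal contrasts between them. In either case we have uncorrelated zero-mean trajectories $x,x',\ldots$ with autocovariances $\gamma_h=\int e^{ih\omega}\mu(\mathrm d\omega)$. The spectral measure $\mu$ is symmetric and has a density.

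Every real or complex linear form $L$ in the innovations satisfies

$$\mathbb E|L|^4\le K(\mathbb E|L|^2)^2. \tag{3}$$

In particular, $x$ is again of the form (1).

Let $z=x$ (the *real case*) or, when $\nu\ge2$, $z=(x+ix')/\sqrt2$ (the *complex case*). For $T=2^k$ put

$$X_k(\omega)=\frac1T\sum_{t=1}^Tz_te^{-it\omega},\qquad M_k=\max_\omega|X_k(\omega)|,$$

$$g_k(\omega)=\mathbb E|X_k(\omega)|^2=\frac1T\sum_{|h|<T}\Bigl(1-\frac{|h|}T\Bigr)\gamma_h\cos h\omega .$$

Since $X_{k+1}$ is the average of $X_k$ and a rotated time shift of $X_k$, we have $g_{k+1}\le g_k\le\gamma_0$. Since $\gamma_h\to0$, we have $g_k\to0$ uniformly. For $H\le T$, van der Corput's inequality gives

$$M_k^2\le\frac2H\sum_{|h|<H}\Bigl|\frac1T\sum_{t=1}^{T-|h|}z_{t+|h|}\bar z_t\Bigr|. \tag{4}$$

By the ergodic theorem the right-hand side tends to $\frac2H\sum_{|h|<H}|\gamma_h|$. Letting $H\to\infty$ shows that $M_k\to0$ almost surely.

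We estimate $m$ by the average $\bar y_k$ of the first $T$ observations of one original trajectory, and $\gamma_0$ by $V_k=T^{-1}\sum_{t\le T}x_t^2$. A quadratic form in the innovations with symmetric matrix $A$ has variance $2\sum A_{jn}^2+(\mathbb E\xi_1^4-3)\sum A_{nn}^2$, which is at most $K\sum A_{jn}^2$. Hence

$$\operatorname{Var}\bar y_k=g_k(0),\qquad \operatorname{Var}V_k\le\frac KT\sum_{|h|<T}\Bigl(1-\frac{|h|}T\Bigr)\gamma_h^2=K\int g_k\,\mathrm d\mu. \tag{5}$$

The plan is to treat a small value of $M_k$ as evidence that $g_k$ is small. Two lemmas bound the probability that this evidence misleads us.

**Lemma 1.** *Let $d\ge2$, $\kappa\in(0,1/2)$ and $s\in(0,1)$. Let $X_k=B_k+R_k$, with $k$ in a finite set $J$, where all vectors are centred Gaussian in $\mathbb R^d$. Suppose that:*

- *$(B_k)$ is distributed as $(W(t_k))$ for a standard Brownian motion $W$ and some $t_k\in[0,1]$;*
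- *$\sum_k\mathbb E|R_k|^2\le15d$;*
- *the covariance matrix of each $X_k$ has all eigenvalues at least $s$.*

*Then, for $0<\varepsilon\le s/4$ and a constant $C$ depending only on $d$ and $\kappa$,*

$$\mathbb P\Bigl\{\min_{k\in J}|X_k|\le\varepsilon\Bigr\}\le Cs^{-d/2}\times\begin{cases}1/\ln(1/\varepsilon)&\text{if }d=2,\\ \varepsilon^{(1-2\kappa)(d-2)}&\text{if }d\ge3.\end{cases}$$

*Proof.* Put $b=2\varepsilon^{1-2\kappa}$. We may assume $b\le1/2$, since otherwise the bound holds with a large $C$. Let $r_k^2=\mathbb E|R_k|^2$.

At most $15d\varepsilon^{2\kappa-2}$ indices have $r_k>\varepsilon^{1-\kappa}$. Each satisfies $\mathbb P\{|X_k|\le\varepsilon\}\le Cs^{-d/2}\varepsilon^d$, so together they contribute at most $Cs^{-d/2}\varepsilon^{d-2+2\kappa}$.

For the other indices, $\sqrt{t_k}\ge\sqrt s-r_k\ge\sqrt s/2$. By Markov's inequality with exponent $q>2$, the probability that $|R_k|>\varepsilon^{1-2\kappa}$ for one of them is at most
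$$C_q\sum r_k^q\,\varepsilon^{-(1-2\kappa)q}\le15dC_q\,\varepsilon^{\kappa q-2}.$$
For a large enough $q$ this is at most $C\varepsilon^d$. Outside that event, $|X_k|\le\varepsilon$ implies $|B_k|\le b$.

It remains to bound the probability that $W$ visits the ball of radius $b$ about the origin during $[s/4,1]$. The expected time spent in the ball during $[s/4,2]$ is at most $Cb^ds^{-d/2}$. Given a visit, the strong Markov property shows that this expected time is at least $c\int_{b^2}^1b^dt^{-d/2}\,\mathrm dt$, with $c>0$ depending only on $d$. The last expression is of order $b^2\ln(1/b)$ for $d=2$ and $b^2$ for $d\ge3$. Dividing gives the claim. ∎

**Lemma 2.** *For all $s,\eta,\rho\in(0,1)$ there are $\varepsilon>0$ and $k_0$, depending only on $s,\eta,\rho,K$, with the following property. Take any process in the model with $\gamma_0\le1$ and any $\omega$, and put $J=\{k\ge k_0:g_k(\omega)\ge s\}$.*

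*(a) $\mathbb P\{|X_k(\omega)|\le\varepsilon\}\le\eta$ for each $k\in J$.*

*(b) $\mathbb P\{|X_k(\omega)|\le\varepsilon\text{ for some }k\in J\}\le\eta$ in the complex case, and also in the real case if $\omega\in[\rho,\pi-\rho]$.*

*Proof.* The set $J$ is finite. I omit $\omega$ from the notation $X_k(\omega)$.

*Step 1: a decomposition.* Write $z_t=\int e^{it\omega'}Z(\mathrm d\omega')$, where $Z$ has orthogonal increments and $\mathbb E|Z(A)|^2=\mu(A)$. Then
$$X_k=\int\Delta_k(\omega'-\omega)\,Z(\mathrm d\omega'),\qquad \Delta_k(v)=2^{-k}\sum_{t=1}^{2^k}e^{itv}.$$
Let $A_k$ be the closed arc of radius $2^{-k}$ centred at $\omega$, and put $B_k=Z(A_k)$ and $R_k=X_k-B_k$.

For $|v|\le\pi$ we have $|\Delta_k(v)-1|\le2^k|v|$ and $|\Delta_k(v)|\le\min\{1,\pi/(2^k|v|)\}$. Summing two geometric series gives
$$\sum_k\bigl|\Delta_k(v)-\mathbf 1\{2^k|v|\le1\}\bigr|^2\le\tfrac43(1+\pi^2)<15.$$
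Therefore

$$\sum_k\mathbb E|R_k|^2\le15,\qquad \mathbb EB_k\bar B_j=\min\{\mu(A_k),\mu(A_j)\}. \tag{6}$$

*Step 2: Gaussian innovations.* For $k\in J$, the real or the imaginary part of $X_k$ has variance at least $s/2$. This gives (a).

For (b), take $k_0$ so large that $2^{-k_0}\le s\rho/(2\pi)$. In the complex case $\mathbb Ez_tz_{t'}=0$ for all $t,t'$, and so $\mathbb EB_kB_j=0$ and $\mathbb EX_k^2=0$.

In the real case the arcs $A_k$, $k\in J$, lie in $(0,\pi)$, and so $\mathbb EB_kB_j=\mu(A_k\cap-A_j)=0$. Moreover,
$$|\mathbb EX_k^2|=\Bigl|\int\Delta_k(\omega'-\omega)\Delta_k(-\omega'-\omega)\,\mu(\mathrm d\omega')\Bigr|\le\frac{\pi}{2^k\rho}\le\frac s2,$$
because one of the two arguments is at distance at least $\rho$ from $2\pi\mathbb Z$.

In both cases $(B_k)$ is distributed as planar Brownian motion at the times $\mu(A_k)/2$. The covariance matrix of $X_k\in\mathbb R^2$ has eigenvalues $(\mathbb E|X_k|^2\pm|\mathbb EX_k^2|)/2\ge s/4$. Lemma 1 with $d=2$ gives (b).

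*Step 3: general innovations.* Let $G_k$ be the analogue of $X_k$ with the same $\psi$ and Gaussian innovations. Choose $\varepsilon$ so that Step 2 applies with $3\varepsilon$ and $\eta/3$ in place of $\varepsilon$ and $\eta$. It suffices to show that, for a large enough $k_0$ and every nonempty $J'\subseteq J$,

$$\mathbb P\Bigl\{\min_{J'}|X_k|\le\varepsilon\Bigr\}\le\mathbb P\Bigl\{\min_{J'}|G_k|\le3\varepsilon\Bigr\}+\frac{2\eta}3. \tag{7}$$

Give $J'$ the distance $\|X_k-X_j\|_{L^2}$. For $v\in(0,1]$, it can be split into at most $145/v^2$ sets of diameter at most $v$. Indeed, by (6), at most $135/v^2$ indices have $\|R_k\|_{L^2}>v/3$, and we make them singletons. The others are grouped according to the interval of length $v^2/9$ that contains $\mu(A_k)$.

Let $J_n$ contain one point from each of these sets for $v=2^{-n}$. Link each point of $J_{n+1}$ to a point of $J_n$ within distance $2^{-n}$. By (3), the largest increment of $X$ along these links has $L^4$ norm at most $(145\cdot4^{n+1}K)^{1/4}2^{-n}$. Summing over the levels from $n$ onwards gives
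$$\Bigl\|\max_{k\in J'}\min_{j\in J_n}|X_k-X_j|\Bigr\|_{L^4}\le CK^{1/4}2^{-n/2}$$
with an absolute constant $C$. Fix $n$, depending only on $\varepsilon,\eta,K$, so that this maximum exceeds $\varepsilon$ with probability at most $\eta/3$.

The vector $(X_j)_{j\in J_n}$ has dimension $N\le145\cdot4^n$. It equals $\sum_qa_q\zeta_q$, where $\zeta_q$ are the i.i.d. innovations of $z$ and $a_q\in\mathbb C^N$. We have $\sum_q|a_q|^2\le N$, and by the Cauchy–Schwarz inequality each coordinate of $a_q$ has modulus at most $2^{-k_0/2}$. Hence $\sum_q|a_q|^3\le N^{3/2}2^{-k_0/2}$.

Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ on the disc of radius $2\varepsilon$, and zero outside the disc of radius $3\varepsilon$. Replace the $\zeta_q$ one at a time by Gaussian variables with the same covariance, as in Lindeberg's proof of the central limit theorem. By Taylor's formula, the expectation of $1-\prod_{j\in J_n}(1-\chi(X_j))$ changes in total by at most $C(\varepsilon,n,K)2^{-k_0/2}$. For large $k_0$ this is below $\eta/3$, which proves (7). ∎

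**Intervals when $\gamma_0\le1$.** Let $(E_k,\theta)$ be either $(V_k,\gamma_0)$ or $(\bar y_k,m)$. Given $\lambda,\eta\in(0,1)$, apply Lemma 2 with $s=(\eta\lambda)^2/(2K)$ and $\rho=\sqrt s$.

Fix $k\ge k_0$. If $\max g_k<s$, then (5) and Chebyshev's inequality give $\mathbb P\{|E_k-\theta|>\lambda\}\le\eta$. Otherwise Lemma 2(a) gives $\mathbb P\{M_k\le\varepsilon\}\le\eta$. Thus

$$\mathbb P\{M_k\le\varepsilon,\ |E_k-\theta|>\lambda\}\le\eta\quad\text{for each }k\ge k_0. \tag{8}$$

In the complex case more is true:

$$\mathbb P\{M_k\le\varepsilon,\ |E_k-\theta|>\lambda\ \text{ for some }k\ge k_0\}\le2\eta. \tag{9}$$

To see this, let $k^*$ be the first $k$ with $\max g_k<s$. By monotonicity, a single $\omega$ satisfies $g_k(\omega)\ge s$ for all $k<k^*$. By Lemma 2(b), the indices $k_0\le k<k^*$ contribute at most $\eta$ to (9).

For the remaining indices we use the maximal ergodic inequality [9]. It states that a stationary integrable sequence $(U_n)$ satisfies $\mathbb P\{\sup_n|U_1+\cdots+U_n|/n>\lambda\}\le\mathbb E|U_1|/\lambda$. Applied to the centred averages over consecutive blocks of length $2^{k^*}$, it gives

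$$\mathbb P\Bigl\{\sup_{k\ge k^*}|E_k-\theta|>\lambda\Bigr\}\le\frac{\sqrt{\operatorname{Var}E_{k^*}}}\lambda\le\frac{\sqrt{2Ks}}\lambda=\eta. \tag{10}$$

This proves (9).

For $j\ge1$, let $(\varepsilon_j,k_j)$ be the pair $(\varepsilon,k_0)$ corresponding to $\lambda=2^{-j}$ and $\eta=\delta2^{-j-1}$. For $2^k\le T<2^{k+1}$ report the interval

$$|\theta-E_k|\le\inf\{2^{-j}:k\ge k_j,\ M_k\le\varepsilon_j\}, \tag{11}$$

where $\inf\emptyset=\infty$. These intervals are weak by (8), and in the complex case strong by (9). Since $M_k\to0$ and $E_k\to\theta$, they are consistent, whether or not $\gamma_0\le1$.

**Removing the bound on $\gamma_0$.** There are $k$ and $C$, depending only on $\delta$ and $K$, such that $\mathbb P\{\gamma_0\le CV_k\}\ge1-\delta/2$ throughout the model. To check this, rescale so that $\gamma_0=1$. Apply Lemma 2(a) in the real case with $\eta=\delta/2$, $s=\eta/(4K)$ and $k=k_0$. If $\max g_k<s$, then $\mathbb P\{V_k<1/2\}\le\eta$ by (5). Otherwise, for some $\omega$, we have $V_k\ge|X_k(\omega)|^2>\varepsilon^2$ with probability at least $1-\eta$.

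For each $n\ge1$, rescaling gives a procedure with error probability $\delta2^{-n-1}$ under the assumption $\gamma_0\le4^n$. Report the whole line until $V_k$ is available, and then follow the procedure with the smallest $n$ such that $4^n\ge CV_k$. The total error probability is at most $\delta$, and consistency is preserved.

The sequence $(x_t+x_{t+h})/2$ is of the form (1) and has variance $(\gamma_0+\gamma_h)/2$. So we obtain intervals for each of $\gamma_0,\ldots,\gamma_p$, which we compute with error probability $\delta/(p+1)$. For a smooth parameter, report the range of $F$ over the resulting box when the box lies in the cone, and the whole line otherwise. This proves the existence statements of Theorem 1.

**Sufficiency in Theorem 3.** By the same device we may assume $\gamma_0\le1$. Put $x_t=(y_t-y_{t+2})/2$. For $h\ge0$, the sequence $(x_t+x_{t+h})/2$ has variance
$$q_h(\mu)=\int\cos^2(h\omega/2)\sin^2\omega\;\mu(\mathrm d\omega).$$
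Its spectral measure gives mass at most $\rho^2=s$ to the set $\{|\omega|\notin[\rho,\pi-\rho]\}$.

Repeat the proof of (9) for this sequence in the real case, with $k^*$ the first $k$ such that $g_k<s$ on $[\rho,\pi-\rho]$. Lemma 2(b) still applies. By (5), $\operatorname{Var}V_{k^*}\le2Ks$, so (10) still holds. Hence (11) gives consistent strong intervals for each $q_h(\mu)$. Give the $h$th of them error probability $\delta2^{-h-1}$.

Let $\mathcal C_T$ be the set of spectral measures $\mu'$ of the model that have mass at most $1$ and have $q_h(\mu')$ in the current interval for all $h\le T$. Let $u_T$ be the larger of two numbers: the supremum of the parameter over $\mathcal C_T$, and the value of $F$ at the sample autocovariances. Put $u_T=\infty$ if the latter is undefined. (Rounding the intervals outwards to multiples of $1/T$ makes $u_T$ measurable.) This is a strong upper bound, and $\liminf u_T\ge\theta$ almost surely.

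Almost surely, all the intervals shrink to the true values. On that event, any measures $\mu_T\in\mathcal C_T$ chosen along a sequence $T\to\infty$ have a weakly convergent subsequence, and its limit $\mu'$ satisfies $q_h(\mu')=q_h(\mu)$ for all $h$. Thus $\sin^2\omega\,\mu'(\mathrm d\omega)=\sin^2\omega\,\mu(\mathrm d\omega)$.

Since $\mu$ has no atoms, $\mu'$ is $\mu$ plus atoms of masses $a,b\ge0$ at $0$ and $\pi$. Its autocovariances are $\gamma_h+a+(-1)^hb$. They lie in the cone, and $F$ is at most $\theta$ there because $D_\pm F\le0$. So $\limsup u_T\le\theta$.

Necessity in Theorem 3 is Theorem 2(a). The two-sided statement follows by considering $F$ and $-F$: on a convex domain, $D_+F=D_-F=0$ means that $F$ depends only on the differences $\gamma_h-\gamma_{h+2}$.

*Remark.* One degree of freedom is enough if consistency is required only when $\gamma_h=O(b_h)$, for a prescribed positive sequence $b_h\to0$. Use the $j$th pair in (11) only once, and keep the last interval issued. Choose the time of use so late that $\mathbb P\{M_k>\varepsilon_j\}\le2^{-j}$ whenever $|\gamma_h|\le jb_h$ for all $h\ge0$. Such a time exists by (4), because the variance bound in (5) holds for every sample autocovariance. Then (8) gives strong validity over the whole model, and the Borel–Cantelli lemma gives consistency. (For the filtered sequences, adjust $b_h$ accordingly.) Thus Theorem 2 depends on the absence of a known rate.

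Several ingredients of this derivation are classical. The comparison in Step 1 is Gaposhkin's [4], and the covering bound in Step 3 is the dyadic case of a result of Talagrand [18]. For the Brownian hitting estimates see [12]. The existence of weak intervals is in the spirit of Ryabko [17], who characterizes the hypotheses about finite-valued ergodic processes that have consistent tests with a guaranteed level at each fixed time. Comparing independent runs to detect slow components is familiar as a diagnostic from Gelman and Rubin [6].

## 3 Derivation of the impossibility results

We use Gaussian processes of the form

$$y_t=m+Y^{(0)}_t+\sum_{k\ge1}\sigma_kY^{(k)}_t,\qquad\sum_k\sigma_k^2<\infty, \tag{12}$$

with independent zero-mean components. The process $Y^{(0)}$ belongs to the model. For $k\ge1$, $Y^{(k)}$ is a stationary first-order autoregression with unit variance and coefficient $\varphi_k\in(0,1)$. The sum has a spectral density, so it belongs to the model.

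As $\varphi_k\to1$, the component $Y^{(k)}$ turns into an $N(0,1)$ variable that is constant in time. For any fixed number of observations the law of the data converges in total variation, since the covariance matrices converge to a nonsingular limit. I call this *freezing* the component.

Freezing settles the case $\nu=0$ of Theorem 1. Standard white noise plus an $N(0,1)$ constant is a mixture of white noises with different means. Under this law, consistent intervals for $\alpha$ eventually lie below $0.4$, and consistent intervals for $m$ eventually exclude $0$. At some fixed time, therefore, each event has probability greater than $\delta$. But this law is a limit of processes with $m=0$ and $\alpha>0.4$, so the intervals are not weak $(1-\delta)$-confidence intervals.

From now on, an unknown mean is drawn from $N(0,1)$, independently of everything else. An almost sure statement under the resulting law $\mathbb P$ holds, by Fubini's theorem, for some fixed $m$.

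Let $P_{k,w}$ be the law of the data when the tail $\sum_{j\ge k}\sigma_jY^{(j)}$ in (12) is replaced by an $N(0,w)$ constant, drawn independently for each trajectory. Then

$$P_{k,w}\le2w^{-\nu/2}P_{k,w'}\qquad\text{for }0<w\le w'\le1. \tag{13}$$

Indeed, $N(0,w)\le\sqrt{w'/w}\,N(0,w')$ as measures, which is enough when the mean is known. When it is unknown, consider the $r$ sums of $m$ and a constant. Their $\nu$ contrasts are $N(0,w)$, and their normalized total is an independent $N(0,r+w)$ variable. The total contributes a factor of at most $\sqrt2$.

Put
$$v_k=\sum_{1\le j<k}\sigma_j^2,\qquad w_k=\sum_{j\ge k}\sigma_j^2,\qquad Q_k=P_{k,1-v_k}.$$
The next lemma builds a process against a given procedure. At each step it adds as much variance as the procedure risks in error probability, up to a constant factor.

**Lemma 3.** *Let $\nu=1$, $\beta\in(0,1/8]$, $\delta\in(0,1]$ and $\varphi\in(0,1)$. For each $k$, let $f_k$ be a $[0,1]$-valued statistic of the first $k$ observations, which may depend on $(\sigma_j,\varphi_j)_{j<k}$. Suppose that*
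$$\int(f_1+\cdots+f_N)\,\mathrm dQ_N\le\delta$$
*whenever $v_N\le4\beta$ and $\varphi_1,\ldots,\varphi_{N-1}\ge\varphi$. Then one can choose $\sigma_k>0$ and $\varphi_k\ge\max\{\varphi,1-1/k\}$ so that $w_1\le4\beta$ and, under (12),*

$$\sum_{k:\,w_k\le w}\mathbb Ef_k\le\frac{4\delta}\beta\sqrt w\qquad\text{for all }w>0. \tag{14}$$

*Proof.* At step $k$ put
$$\sigma_k^2=\beta\Bigl(\frac1\delta\int f_k\,\mathrm dQ_k+2^{-k}\Bigr).$$
Then choose an admissible $\varphi_k$ so close to $1$ that $P_{k+1,0}$ and $P_{k,\sigma_k^2}$ are within $\delta2^{-k}$ in total variation on the first $k$ observations. Adding independent constants cannot increase this distance. So the same bound holds for $P_{k+1,w}$ and $P_{k,\sigma_k^2+w}$, for every $w\ge0$.

Suppose inductively that $v_N\le4\beta$. For $k\le N$, the laws $Q_k$ and $Q_N$ are within $\delta2^{1-k}$ on the first $k$ observations. Hence
$$\sum_{k\le N}\int f_k\,\mathrm dQ_k\le\delta+2\delta,$$
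and $v_{N+1}\le4\beta$. The construction is therefore well defined, and $w_1\le4\beta\le1/2$.

On the first $k$ observations, $P_{k,w_k}$ is likewise within $\delta2^{1-k}$ of $P_{N,w_N}$ for all $N\ge k$, and $P_{N,w_N}\to\mathbb P$. Since $w_k\le1-v_k$, (13) gives
$$\mathbb Ef_k\le\frac2{\sqrt{w_k}}\int f_k\,\mathrm dQ_k+\delta2^{1-k}\le\frac{2\delta}\beta\,\frac{\sigma_k^2}{\sqrt{w_k}}\le\frac{4\delta}\beta\bigl(\sqrt{w_k}-\sqrt{w_{k+1}}\bigr).$$
Summing proves (14). ∎

The last step is where $\nu=1$ matters: the factor $w^{-\nu/2}$ in (13) is integrable at zero only for $\nu<2$.

**Proof of Theorem 2(a).** If the mean is known, the substitution $y_t\mapsto(-1)^ty_t$ exchanges the roles of $D_+$ and $D_-$. So assume that $D_+F>0$ at a point $\gamma^0$ of the cone. Let $Y^{(0)}$ be the stationary Gaussian autoregression of order $p$ with these initial autocovariances.

By continuity there are $c>0$, $\beta\le1/8$ and $\varphi<1$ with the following property. All points within $4\beta$ of $\gamma^0$ in the maximum norm lie in the cone, and at these points the derivative of $F$ along $(1,\varphi',\ldots,\varphi'^p)$ is at least $c$ for every $\varphi'\in[\varphi,1]$.

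Let $\theta_k$ be the parameter of $Y^{(0)}+\sum_{1\le j<k}\sigma_jY^{(j)}$. For any choices with $w_1\le4\beta$ and all $\varphi_k\ge\varphi$, we have $\theta_{k+1}\ge\theta_k+c\sigma_k^2$. Therefore

$$\theta_k\to\theta,\qquad\theta\ge\theta_k+cw_k. \tag{15}$$

List the given sequences as $u^{(1)},u^{(2)},\ldots$, with each occurring infinitely often. Define
$$\tau_j=\min\{k\ge j:u^{(j)}_k<\theta_k+c16^{-j}\},\qquad f_k=\sum_{j\ge1}2^{-j}\mathbf 1\{\tau_j=k\}.$$
The statistic $f_k$ involves only choices made before step $k$, and $\sum_kf_k\le1$. Lemma 3 with $\delta=1$ produces a process for which

$$\mathbb P\{\tau_j<\infty,\ w_{\tau_j}\le16^{-j}\}\le2^j\cdot\frac4\beta\cdot4^{-j}=\frac4\beta\,2^{-j}. \tag{16}$$

By the Borel–Cantelli lemma, almost surely and for all large $j$, either $\tau_j=\infty$ or $w_{\tau_j}>16^{-j}$. In the second case (15) gives $u^{(j)}_{\tau_j}<\theta$.

If a sequence has $\liminf u_T\le\theta$, then $\tau_j<\infty$ for all its indices $j$, because $\theta_k\to\theta$. Since $\tau_j\ge j$, that sequence falls below $\theta$ infinitely often. ∎

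**Proof of Theorem 2(b).** Here $r=2$. Let $Y^{(0)}$ be standard white noise, and take $\beta=1/8$ and $\varphi=1/2$. List the sequences of intervals as before, and let $\tau_j$ be the first $k\ge j$ at which the $j$th sequence has width less than $8^{-j}$. The same definition of $f_k$ gives (16).

Let $\mathbf 1$ be the vector of $k$ ones. For $n\ge k$, the $k\times k$ covariance matrix $S_n$ of $Y^{(n)}$ satisfies
$$\mathbf 1'S_n^{-1}\mathbf 1=1+(k-1)\frac{1-\varphi_n}{1+\varphi_n}\le2,$$
and so $S_n\succeq\frac12\mathbf 1\mathbf 1'$. The covariance matrix $S$ of a trajectory given $m$ thus satisfies $S\succeq\frac{w_k}2\mathbf 1\mathbf 1'$, whence $\mathbf 1'S^{-1}\mathbf 1\le2/w_k$.

Given the first $k$ observations of both trajectories, $m$ is normal with precision $1+2\,\mathbf 1'S^{-1}\mathbf 1\le5/w_k$. Its conditional density is therefore at most $w_k^{-1/2}$. Summing over the values of $\tau_j$ gives
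$$\mathbb P\{\tau_j<\infty,\ w_{\tau_j}>16^{-j},\text{ the }j\text{th sequence covers }m\text{ at time }\tau_j\}\le8^{-j}4^j=2^{-j}.$$
By this bound and (16), almost surely and for all large $j$, either $\tau_j=\infty$ or the $j$th sequence misses $m$ at time $\tau_j$. A sequence whose width has lower limit zero has all its $\tau_j$ finite, so it misses $m$ infinitely often. ∎

**Proof of Theorem 2(c).** Let $Y^{(0)}$ be standard white noise, $\beta=1/8$, $\varphi=0.8$ and $f_k=\mathbf 1\{\tau=k\}$. Each $Q_N$ is obtained by freezing from processes with $\alpha\ge0.4$, so $Q_N\{\tau\le N\}\le\delta$. The process given by Lemma 3 has $\alpha\le w_1/(1+w_1)\le1/3$. By (14) with $w=1/2$, it satisfies $\mathbb P\{\tau<\infty\}\le32\delta/\sqrt2\le23\delta$. ∎

Parts (a) and (b) complete the proofs of Theorems 1 and 3. By Ville's inequality, part (c) applies to the first time that the martingale tests of all processes with $\alpha\ge0.4$ reach $1/\delta$. Hence no choice of martingales in the method of [19] can avoid the obstruction.

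Sums of the form (12) were introduced by Granger [7] as a source of long memory. Building a process in stages to defeat a given procedure is a standard method in ergodic theory; see, e.g., Ornstein and Weiss [13]. Pötscher's impossibility results [14] concern ill-posed parameters, such as the spectral density at zero, and already apply at a fixed sample size. Ruf, Larsson, Koolen and Ramdas [16] show that an event can be null under every member of a model without being sequentially detectable. Sequential testability in i.i.d. models is characterized by Ramdas [15]. I know of no earlier time series model in which consistent weak intervals exist at every level and consistent strong ones at none.

Recent confidence sequences for general time series have asymptotic guarantees in the sense of [20], under assumptions of weak dependence. See Ge and Liu [5] for means, and Kutta and Shao [10] for a class of parameters that includes $\alpha$. Theorem 2(a), applied to the family indexed by the length of the burn-in period, shows that even asymptotic simultaneous coverage by consistent intervals needs an assumption beyond (1).

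## 4 Size of the price

This section proves Theorem 4. The positive constants $c$ and $C$ depend only on $\nu$.

**Attainable values.** Let $X_k\in\mathbb R^\nu$ now be the vector of averages of the $\nu$ contrasts at time $2^k$. Its coordinates are independent $N(0,g_k(0))$ variables. At time $2^k$ report $\bar y_k\pm1/2$ if $|X_k|^2\le2\nu\varepsilon^2$, and in all other cases report the whole line. If $g_k(0)\le\varepsilon^2$, Markov's inequality shows that the width is $1$ with probability at least $1/2$.

Put $s=\ln^{-2}(1/\delta)$, and let $k^*$ be the first $k$ with $g_k(0)<s$. By the maximal ergodic inequality, $\sup_{k\ge k^*}|\bar y_k-m|$ has a median of at most $2\sqrt s$. A supremum of absolute values of centred jointly Gaussian variables with variances at most $s$ exceeds its median by $t$ with probability at most $e^{-t^2/(2s)}$ [11, Lemma 3.1]. So, for small $\delta$, the indices $k\ge k^*$ contribute at most $\delta/2$ to the error probability.

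A fixed $k<k^*$ contributes at most $C(\varepsilon/\sqrt s)^\nu$. Since $s=\delta^{o(1)}$, weak intervals attain $\varepsilon=\delta^{1/\nu+o(1)}$.

For strong intervals with $\nu\ge2$, apply Step 1 of the proof of Lemma 2 to each coordinate, with $\omega=0$. Both terms of the decomposition are then real, and by (6) Lemma 1 applies with $d=\nu$ and $J=\{k<k^*\}$. It shows that $\varepsilon=\exp(-\delta^{-1+o(1)})$ is attainable for $\nu=2$. Since $\kappa$ is arbitrary, it also shows that $\varepsilon=\delta^{1/(\nu-2)+o(1)}$ is attainable for $\nu\ge3$.

**Unattainable values.** Any number below an attainable one is attainable, so suppose that some $\varepsilon\in(0,1)$ is attainable. Put $N=\lceil\varepsilon^{-2}\rceil$ and $\sigma^2=1/(3N)$. In (12), let $Y^{(0)}$ be white noise of variance $1/3$, and let $\sigma_1=\cdots=\sigma_N=\sigma$. Put $Q=P_{N+1,1/3}$.

Choose increasing powers of two $T_k$ and coefficients $\varphi_k$, in the order $T_1,\varphi_1,\ldots,T_N,\varphi_N$, as follows.

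- Take $T_k$ so large that the average of the first $T_k$ values of $Y^{(0)}+\sigma\sum_{1\le j<k}Y^{(j)}$ has standard deviation at most $\sigma/2$.
- Take $\varphi_k$ so close to $1$ that the average of the first $T$ values of $Y^{(k)}$ has standard deviation at least $0.9$ for all $T\le T_k$. Require also that $P_{k+1,0}$ and $P_{k,\sigma^2}$ be within $\sigma^\nu/(16N)$ in total variation on the first $T_k$ observations.

Then, on the first $T_k$ observations, $Q$ is within $\sigma^\nu/16$ of $P_{k,w}$ with $w=1/3+(N-k+1)\sigma^2\le2/3$.

Let $U_k\in\mathbb R^\nu$ be the vector of averages of the contrasts at time $T_k$, and put
$$\mathcal A_k=\{u_{T_k}-l_{T_k}\le1,\ |U_k|^2\le5\nu\sigma^2\}.$$
Given $m$, the law $P_{k,\sigma^2}$ is obtained by freezing from processes with $\gamma_0\le1$ whose average at time $T_k$ has variance at most $5\sigma^2/4<\varepsilon^2$. Attainability and Markov's inequality give $P_{k,\sigma^2}(\mathcal A_k)\ge1/2-1/4$. By (13),
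$$Q(\mathcal A_k)\ge\sigma^\nu/8-\sigma^\nu/16=\sigma^\nu/16.$$

Let $k<n$. The components $Y^{(k)},\ldots,Y^{(n-1)}$ contribute to each coordinate of $U_k-U_n$ a term with standard deviation at least $0.9\sigma\sqrt{n-k}-\sigma/2\ge0.4\sigma\sqrt{n-k}$. The coordinates are independent and Gaussian, so
$$Q\{|U_k-U_n|^2\le20\nu\sigma^2\}\le C(n-k)^{-\nu/2}.$$
The constants of variance $1/3$ cancel in $U_k-U_n$. Given everything except these constants, $|U_k|^2\le5\nu\sigma^2$ has probability at most $C\sigma^\nu$. Thus, for all $k$ and $n$,
$$Q(\mathcal A_k\cap\mathcal A_n)\le C\sigma^\nu(1+|n-k|)^{-\nu/2}.$$
The Cauchy–Schwarz inequality now gives

$$Q\Bigl(\bigcup_k\mathcal A_k\Bigr)\ge\frac{\bigl(\sum_kQ(\mathcal A_k)\bigr)^2}{\sum_{k,n}Q(\mathcal A_k\cap\mathcal A_n)}\ge\frac{cN^{1-\nu/2}}{\sum_{j=1}^Nj^{-\nu/2}}. \tag{17}$$

Under $Q$, the mean given any finite number of observations is normal with variance at least $1/(1+3r)$, which is its variance given the $r$ sums of $m$ and a constant. So an interval of width at most $1$ misses $m$ with conditional probability at least $c$. Apply this at the first $T_k$ at which the width is at most $1$.

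Given $m$, the law $Q$ is obtained by freezing from processes with mean $m$ and $\gamma_0=1$. Strong intervals therefore err by time $T_N$ with $Q$-probability at most $\delta$, and so $\delta\ge cQ(\bigcup_k\mathcal A_k)$. By (17),
$$\delta\ge c\ \ (\nu=1),\qquad\delta\ge\frac c{\ln(2/\varepsilon)}\ \ (\nu=2),\qquad\delta\ge c\varepsilon^{\nu-2}\ \ (\nu\ge3).$$
For weak intervals, the same argument at the single time $T_1$ gives $\delta\ge cQ(\mathcal A_1)\ge c\varepsilon^\nu$. This proves Theorem 4. ∎

The lower bounds use only finite sums of first-order autoregressions and white noise, so they already apply to Gaussian ARMA processes of unrestricted order. Inequality (17) is the usual second-moment bound for Brownian hitting probabilities [12]. Its statistical meaning is that, for $\nu\ge3$, strong intervals have the same exponent as weak intervals based on two fewer trajectories.

## 5 Directions of further research

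The results leave three questions open.

**Practical intervals.** The intervals (11) establish existence. I claim no rate for them, and the constants in the proof are far too poor for applications. Theorem 4 suggests looking for usable procedures when $\nu\ge3$.

**Nonlinear processes.** The proof of Lemma 2 relies on linearity through the Gaussian approximation and the moment bound (3). It would be interesting to know how many trajectories are needed for other classes, such as stationary processes with log-concave distributions.

**A general criterion.** Ryabko's criterion [17] for fixed-time tests involves only the weights in ergodic decompositions. Theorems 1 and 4 suggest that a criterion for sequential tests has to involve a capacity as well.

## References

[1] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

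[2] D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. *Proceedings of the National Academy of Sciences*, 58:66–68, 1967.

[3] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

[4] V. F. Gaposhkin. Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields. *Theory of Probability and Its Applications*, 22:286–310, 1977.

[5] M. Ge and Y. Liu. Time-uniform dependent central limit theory. arXiv:2610.29288, 2026.

[6] A. Gelman and D. B. Rubin. Inference from iterative simulation using multiple sequences. *Statistical Science*, 7:457–472, 1992.

[7] C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics*, 14:227–238, 1980.

[8] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49:1055–1080, 2021.

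[9] U. Krengel. *Ergodic Theorems*. De Gruyter, Berlin, 1985.

[10] T. Kutta and X. Shao. Anytime-valid inference for time series via self-normalization. arXiv:2611.26536, 2026.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[12] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, Cambridge, 2010.

[13] D. S. Ornstein and B. Weiss. How sampling reveals a process. *Annals of Probability*, 18:905–930, 1990.

[14] B. M. Pötscher. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica*, 70:1035–1065, 2002.

[15] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.

[16] J. Ruf, M. Larsson, W. M. Koolen, and A. Ramdas. A composite generalization of Ville's martingale theorem using e-processes. *Electronic Journal of Probability*, 28, 2023.

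[17] D. Ryabko. A criterion for hypothesis testing for stationary processes. arXiv:0905.4937, 2009.

[18] M. Talagrand. Applying a theorem of Fernique. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32:779–799, 1996.

[19] V. Vovk. Strong confidence intervals for autoregression. arXiv:0707.0660, 2007.

[20] I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *Annals of Statistics*, 52:2613–2640, 2024.
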